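\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\Oh}{{\mathcal O}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Exactly optimal first-order methods for weighted errors\\ via the convex conjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best bound that a first-order method can guarantee on any nonnegatively weighted sum of its objective errors, for convex functions that are $G$-Lipschitz, have an $L$-Lipschitz gradient, or both. The result is exact for every number of iterations. One momentum method attains it, and its analysis is a single inequality involving the convex conjugate. With $R$ the initial distance to a minimizer, the optimal bound on the sum of all errors after the starting point in smooth minimization is $LR^2/(1+\sqrt{17})$. It is $2LR^2$ when the $k$-th error has weight $k$. For functions with both properties, the optimal last-iterate error is asymptotically about $0.551$ times the known optimal rates $GR/\sqrt N$ and $LR^2/N^2$ in the regime where these two coincide.
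\end{abstract}

\section{Introduction}

The classical guarantees for the subgradient, gradient, and accelerated gradient methods all bound a weighted sum of the errors $e_k=f(x_k)-\min f$. Suppose $f$ is convex and has a minimizer within distance $R$ of $x_0$. The three guarantees are, in that order,
\begin{equation}\label{eq.classical}
\sum_{k=0}^N t_ke_k\le \frac{R^2+G^2\sum_{k=0}^N t_k^2}{2},\qquad
\sum_{k=1}^N e_k\le \frac{LR^2}{2},\qquad
e_N\le \frac{2LR^2}{(N+1)^2}.
\end{equation}
The first assumes that $f$ is $G$-Lipschitz, and $t_k$ are the step-sizes. The other two assume that $\nabla f$ is $L$-Lipschitz. The third is the rate of Nesterov's method~\cite{Nest83}. Pe\~na~\cite{Pena17} obtained all three from one bound in terms of the convex conjugate of $f$, and Gutman and Pe\~na~\cite{GutmP19,GutmP23} carried that argument to proximal and Bregman methods.

The best possible version of~\eqref{eq.classical} is known when all the weight is on the last iterate and only one of the two assumptions is made. For Lipschitz functions it is $GR/\sqrt{N+1}$; see~\cite{DrorT16,DrorT20}. For smooth functions it is the rate $(1+o(1))LR^2/N^2$ of the optimized gradient method of Kim and Fessler~\cite{KimF16}, which grew out of~\cite{DrorT14} and which Drori~\cite{Dror17} proved exactly optimal. Recent articles describe the optimal fixed-step methods in these two cases~\cite{GrimJP26,ZollG26b}, equip them with dual certificates~\cite{GrimW26}, and design optimized methods for inexactly smooth functions~\cite{ZollG26a}. They too concern the last iterate. For sums of errors, upper bounds on $\sum_k ke_k$ appear in~\cite{ChamD15,SuBC16}, the best choice of parameter in~\cite{SuBC16} giving $4LR^2$. For functions satisfying both assumptions, the worst case of a given fixed-step method can be computed numerically~\cite{TaylHG17}.

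This paper finds the exact optimum over all first-order methods for every choice of weights, under either assumption or both, together with a method that attains it. (See Theorem~\ref{thm.main} in Section~\ref{sec.main}.) The two known optima are special cases and of course remain unchanged. To my knowledge the general result is new. Its consequences for the three bounds in~\eqref{eq.classical} are as follows.
\begin{itemize}
\item The first, with optimally scaled step-sizes, is optimal among all methods precisely when the weights are nonincreasing. Otherwise it is strictly improved.
\item The constant $1/2$ in the second drops to $1/(1+\sqrt{17})\approx0.195$, and the constant $4$ for $\sum_k ke_k$ drops to $2$. Both new constants are optimal. More generally, one scalar recursion decides which weighted bounds are possible (Theorem~\ref{thm.smooth}).
\item If $f$ is also Lipschitz, as in logistic or Huber regression, the third is replaced by an exact rate that can be smaller than both known optima by a constant factor (Theorem~\ref{thm.last}).
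\end{itemize}

Several ingredients are borrowed. The form of the upper bound follows~\cite{Pena17}. The iteration has the shape of the optimized gradient method and its generalizations~\cite{KimF16,KimF18}, and the strengthened minorants behind Lemma~\ref{lem.upper} are the ones used for that method in~\cite{GrimW26}. Reading the coefficients of a method off Lagrange multipliers is an idea of Drori and Taylor~\cite{DrorT20}. The hard functions are modeled on those of~\cite{Dror17,NemiY83}. For randomized methods they are combined with random rotations as in~\cite{WoodS16} and a norm term as in~\cite{DiakG20}.

\medskip

Apart from Lagrangian duality, the proofs need only the following standard facts; see~\cite{BorwL00,RockW98}. Let $L,G\in(0,\infty]$, not both infinite. Let $\F_{L,G}$ be the class of convex functions $f:\R^n\to\R$ that are $G$-Lipschitz if $G<\infty$ and have an $L$-Lipschitz gradient if $L<\infty$, in the Euclidean norm. Use the conventions $1/\infty=0$ and $\infty\cdot0=0$, and write $d^+=\max\{d,0\}$. Every subgradient of $f\in\F_{L,G}$ has norm at most $G$. If $f^*(z)=\sup_x\{\ip{z}{x}-f(x)\}$ is the conjugate of $f$, then
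\[
\varphi:=f^*-\frac{1}{2L}\|\cdot\|^2
\]
is convex~\cite[Proposition 12.60]{RockW98}. For $g\in\partial f(x)$ and $z\in\R^n$,
\begin{align}
\ip{g}{x}-\varphi(g)&=f(x)+\frac{\|g\|^2}{2L},\label{eq.equal}\\
\ip{z}{x-g/L}-\varphi(z)&\le f(x)-\frac{\|g\|^2}{2L},\label{eq.fenchel}\\
f(x-g/L)&\le f(x)-\frac{\|g\|^2}{2L}.\label{eq.descent}
\end{align}
Identity~\eqref{eq.equal} is the equality case of Fenchel's inequality. For $L=\infty$, \eqref{eq.fenchel} is Fenchel's inequality itself. For $L<\infty$, use $f(y)\le f(x)+\ip{g}{y-x}+\frac L2\|y-x\|^2$. The choice $y=x-g/L$ gives~\eqref{eq.descent}, and the choice $y=x+(z-g)/L$ in $f^*(z)\ge\ip zy-f(y)$ gives~\eqref{eq.fenchel}.

\section{Optimal first-order methods for unconstrained convex optimization}
\label{sec.main}

Consider the problem $\min_{x\in\R^n}f(x)$, with optimal value $\bar f$ and solution set $\bar X$. Fix a starting point $x_0$ and $R>0$. An \emph{instance} is a function $f\in\F_{L,G}$ with $\bar X\neq\emptyset$ and $\dist(x_0,\bar X)\le R$.

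A \emph{first-order method} queries points $y_0,y_1,\dots$ and reports points $x_1,x_2,\dots$. The answer to the query $y_i$ is $f(y_i)$ and an element of $\partial f(y_i)$ chosen by the oracle. The points $x_k$ and $y_k$ are arbitrary functions of the answers at $y_0,\dots,y_{k-1}$. In a randomized method they are measurable functions of these answers and of a random seed. The method may depend on $n,x_0,L,G,R$ and on the weights below.

Algorithm~\ref{algo} is a first-order method with $y_k=x_k$. When all $b_k$ vanish it is the subgradient method with step-sizes $a_k$.

\begin{algorithm}[h]
\caption{Weighted momentum method}\label{algo}
\begin{algorithmic}[1]
\STATE {\bf input:} $x_0\in\R^n$, $L\in(0,\infty]$, and numbers $a_k,b_k\ge0$ with $b_0=0$
\STATE $v_0:=x_0$
\FOR{$k=0,1,2,\dots$}
\STATE obtain $g_k\in\partial f(x_k)$
\STATE $v_{k+1}:=v_k-a_kg_k$
\STATE $x_{k+1}:=\dfrac{a_{k+1}v_{k+1}+b_{k+1}(x_k-g_k/L)}{a_{k+1}+b_{k+1}}$, \ or $x_{k+1}:=v_{k+1}$ if $a_{k+1}=b_{k+1}=0$
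\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $w_0,\dots,w_N\ge0$ be weights, not all zero. Two problems in $\Oh(N)$ scalar variables are associated with them. The first selects a hard instance:
\begin{equation}\tag{P}\label{eq.P}
\begin{array}{cl}
\displaystyle\sup_{u,s\in\R^{N+1}}&\displaystyle\sum_{k=0}^Nw_k\Big(u_k-\frac{s_k}{2L}\Big)\\[2.5ex]
\text{s.t.}&\displaystyle u_k-u_{k+1}\ge\frac{s_k}{L}\ \ (k<N),\qquad\sum_{k=0}^N\frac{u_k^2}{s_k}\le R^2,\qquad0<s_k\le G^2.
\end{array}
\end{equation}
The second selects the input of Algorithm~\ref{algo}:
\begin{equation}\tag{D}\label{eq.D}
\begin{array}{cl}
\displaystyle\inf_{\sigma>0,\ a,b\ge0}&\displaystyle\frac1{2\sigma}\Big(R^2+G^2\sum_{k=0}^Nd_k^+\Big),\quad\text{where }d_k=a_k^2-\frac{\sigma w_k+2b_{k+1}}{L},\\[2.5ex]
\text{s.t.}&a_k+b_k-b_{k+1}=\sigma w_k\ \ (0\le k\le N),\qquad b_0=b_{N+1}=0.
\end{array}
\end{equation}

Theorem~\ref{thm.main} is the main result. Theorem~\ref{thm.smooth} and Theorem~\ref{thm.last} solve the two problems for smooth functions and for the last iterate, respectively.

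\begin{theorem}\label{thm.main}
Problems~\eqref{eq.P} and~\eqref{eq.D} have the same finite value $V$, and~\eqref{eq.D} has an optimal solution.
\begin{enumerate}
\item[(a)] Algorithm~\ref{algo}, run with an optimal solution of~\eqref{eq.D}, satisfies
\[
\sum_{k=0}^Nw_k\big(f(x_k)-\bar f\big)\le V
\]
on every instance, in every dimension, for every choice of subgradients.
\item[(b)] Let $\epsilon>0$ and let the oracle return subgradients of least norm. If $n\ge3N+3$, then every deterministic first-order method has an instance on which
\[
\sum_{k=0}^Nw_k\big(f(x_k)-\bar f\big)\ge V-\epsilon.
\]
The same holds in expectation for every randomized method once $n$ is large enough in terms of $\epsilon,w,L,G,R$.
\end{enumerate}
\end{theorem}

For example, let $L=\infty$. One may then take $s_k=G^2$ in~\eqref{eq.P}, so $V=GR\|w^\downarrow\|$, where $w^\downarrow$ is the projection of $w$ onto the cone $\{u:u_0\ge\dots\ge u_N\}$. The first bound in~\eqref{eq.classical}, with $t_k=\sigma w_k$ and the best $\sigma$, gives $GR\|w\|$. These agree exactly when $w$ is nonincreasing.

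Next let $G=\infty$. Call an infinite sequence $w_0,w_1,\ldots\ge0$ \emph{attainable} if for all $n,N,R$ some first-order method guarantees $\sum_{k=0}^Nw_k(f(x_k)-\bar f)\le LR^2/2$ on every instance. Randomized methods and guarantees in expectation are allowed.

\begin{theorem}\label{thm.smooth}
Suppose $G=\infty$. The sequence $w$ is attainable if and only if the recursion
\begin{equation}\label{eq.rec}
\beta_0=0,\qquad\alpha_k=1+\sqrt{1+2\beta_k-w_k},\qquad\beta_{k+1}=\alpha_k+\beta_k-w_k
\end{equation}
produces real nonnegative numbers for all $k$. In that case Algorithm~\ref{algo} with $a_k=\alpha_k/L$ and $b_k=\beta_k/L$, which uses neither $N$ nor $R$, satisfies for all $N\ge0$
\begin{equation}\label{eq.smooth}
\sum_{k=0}^Nw_k\big(f(x_k)-\bar f\big)+\beta_{N+1}\big(f(x_N-g_N/L)-\bar f\big)\le\frac{L\dist(x_0,\bar X)^2}{2}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] The choice $\alpha_0=2$ and $\alpha_k=\frac{1+\sqrt{17}}2$, $\beta_k=2$ for $k\ge1$ gives
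\[
\sum_{k=1}^\infty\big(f(x_k)-\bar f\big)\le\frac{L\dist(x_0,\bar X)^2}{1+\sqrt{17}}.
\]
\item[(b)] The choice $\alpha_k=\frac{2k+3+\sqrt5}{4}$, $\beta_k=\frac{k(k+\sqrt5)}8$ gives
\[
\sum_{k=0}^\infty\Big(k+\frac{5+\sqrt5}2\Big)\big(f(x_k)-\bar f\big)\le2L\dist(x_0,\bar X)^2.
\]
\end{enumerate}
No first-order method has a smaller dimension-free constant in (a) or in (b), even if the weight in (b) is reduced to $k$.
\end{theorem}

The choice $w=0$ in~\eqref{eq.rec} is the optimized gradient method without its special last step. Intermediate choices control the last iterate and the whole history together. For instance, $w_k=3(k+4)/16$ gives $\alpha_k=3(k+2)/4$ and $\beta_k=3k(3k+5)/32$. Since $\beta_k>(k+1)^2/4$ for $k\ge4$, the last term on the left of~\eqref{eq.smooth} alone then improves the accelerated bound in~\eqref{eq.classical} from the fourth gradient evaluation on.

\begin{theorem}\label{thm.last}
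Suppose $L,G<\infty$ and $w=(0,\dots,0,1)$. Given $u_0>0$, put $A_{-1}=0$ and for $k=0,\dots,N$ define
\[
a_k=\max\Big\{\frac{u_k}{G^2},\hat a_k\Big\},\qquad A_k=A_{k-1}+a_k,\qquad u_{k+1}=u_k\Big(1-\frac1{La_k}\Big).
\]
Here $\hat a_k$ is the positive root of $La^2=2(A_{k-1}+a)$ if $k<N$, and of $La^2=A_{k-1}+a$ if $k=N$. There is $u_0>0$ with $\sum_{k=0}^Na_ku_k=R^2$. For this $u_0$, Algorithm~\ref{algo} with $b_k=A_{k-1}$ for $k\le N$ satisfies
\begin{equation}\label{eq.last}
f(x_N)-\bar f\le V=u_N\Big(1-\frac1{2La_N}\Big)
\end{equation}
on every instance. Furthermore, if $N\to\infty$ with $\rho=G(N+1)^{3/2}/(LR)$ held fixed, then
\begin{equation}\label{eq.limit}
\frac{V}{GR/\sqrt{N+1}}\to\Phi(\rho):=
\begin{cases}
\sqrt{1-\rho^2/12}-\rho/2&\text{if }\rho\le\rho_0,\\[1ex]
\dfrac{\rho}{\tau(\tau+3c)}&\text{if }\rho\ge\rho_0,
\end{cases}
\end{equation}
where $\rho_0^2=3/(13+9\sqrt2)$, $c=(2-\sqrt2)/3$, and $\tau$ is the positive root of $\tau^3=\rho^2(\tau+c)$.
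\end{theorem}

At $\rho=1$ one has $GR/\sqrt{N+1}=LR^2/(N+1)^2$, so the two known optimal rates agree asymptotically, while $\Phi(1)\approx0.551$. The optimized gradient method does not share in this gain. Its worst-case function in~\cite{KimF16} is Lipschitz with constant $\Oh(LR/N^2)$, and so belongs to $\F_{L,G}$ for fixed $\rho$ and large $N$.

The three theorems rest on two lemmas. The first is the conjugate bound.

\begin{lemma}\label{lem.upper}
Run Algorithm~\ref{algo} on $f\in\F_{L,G}$. Put $t_i=a_i+b_i-b_{i+1}$, $d_i=a_i^2-(t_i+2b_{i+1})/L$, $A_k=\sum_{i=0}^ka_i$, and
\[
\LHS_k=\sum_{i=0}^kt_if(x_i)+b_{k+1}\Big(f(x_k)-\frac{\|g_k\|^2}{2L}\Big)-\frac12\sum_{i=0}^kd_i\|g_i\|^2.
\]
If $A_k>0$, then $z_k=\frac1{A_k}\sum_{i=0}^ka_ig_i$ satisfies
\begin{equation}\label{eq.lemma}
\frac{\LHS_k}{A_k}\le-f^*(z_k)+\ip{z_k}{x_0}-\frac{A_k-1/L}{2}\|z_k\|^2.
\end{equation}
\end{lemma}

The second lemma says that a feasible point of~\eqref{eq.P} bounds all the errors from below at once, on a single instance.

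\begin{lemma}\label{lem.lower}
Let $(u,s)$ be feasible for~\eqref{eq.P}, and let $\eta>0$ satisfy $u_k-u_{k+1}>s_k/L+2\eta$ for all $k<N$. Let the oracle return subgradients of least norm. If $n\ge3N+3$, then every deterministic method has an instance on which
\begin{equation}\label{eq.lower}
f(x_k)-\bar f\ge u_k-\frac{s_k}{2L}-\eta\qquad\text{for all }k=0,\dots,N.
\end{equation}
If $n>N$, then every randomized method has an instance on which~\eqref{eq.lower} holds with probability at least $1-C/(n-N)$, where $C$ depends neither on $n$ nor on the method.
\end{lemma}

When $A_k>1/L$, Fenchel's inequality turns~\eqref{eq.lemma} into a bound of the kind stated in~\cite{Pena17}, which needs no minimizer:
\[
\frac{\LHS_k}{A_k}\le f(x)+\frac{\|x-x_0\|^2}{2(A_k-1/L)}\qquad\text{for all }x\in\R^n.
\]
At a minimizer $\bar x$ slightly more is true. Inequality~\eqref{eq.fenchel} with $x=\bar x$ and $g=0$ gives $-\varphi(z_k)\le\bar f-\ip{z_k}{\bar x}$. Hence~\eqref{eq.lemma} implies
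\begin{equation}\label{eq.key}
\LHS_k\le A_k\bar f+\ip{A_kz_k}{x_0-\bar x}-\frac12\|A_kz_k\|^2\le A_k\bar f+\frac12\|x_0-\bar x\|^2.
\end{equation}
Note also that $A_k=\sum_{i=0}^kt_i+b_{k+1}$.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm.main}.}
Let $(\sigma,a,b)$ be feasible for~\eqref{eq.D}. Then $t_k=\sigma w_k$, $A_N=\sigma\sum_kw_k>0$, and $d_k\|g_k\|^2\le G^2d_k^+$. By~\eqref{eq.key}, on every instance the weighted error of Algorithm~\ref{algo} is at most the objective value of $(\sigma,a,b)$ in~\eqref{eq.D}.

Let $V$ be the value of~\eqref{eq.P}. Regard~\eqref{eq.P} as a convex program over the convex set $X=\{(u,s):0<s_k\le G^2\}$. For small $\xi>0$, the point $s_k=\xi$, $u_k=(N-k)(1+1/L)\xi$ lies in $X$ and satisfies the other constraints strictly. The value $V$ is finite, because $u_k\le R\sqrt{s_k}$ gives $u_k-s_k/(2L)\le\min\{GR,LR^2/2\}$. Convex combinations with the point above show that $V$ is also the supremum over strictly feasible points. Lemma~\ref{lem.lower}, applied to such points with small $\eta$, proves (b); in the randomized case use also that the errors are nonnegative. Applying (b) to Algorithm~\ref{algo} shows that every feasible point of~\eqref{eq.D} has value at least $V$. It remains to find one of value at most $V$.

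Since Slater's condition holds, there are multipliers $\mu\ge0$ and $\pi_1,\dots,\pi_N\ge0$ such that $V$ is the supremum over $X$ of
\[
\sum_{k=0}^Nw_k\Big(u_k-\frac{s_k}{2L}\Big)+\sum_{k=0}^{N-1}\pi_{k+1}\Big(u_k-u_{k+1}-\frac{s_k}L\Big)+\frac\mu2\Big(R^2-\sum_{k=0}^N\frac{u_k^2}{s_k}\Big).
\]
Adding a constant to all $u_k$ shows that this supremum would be infinite if $\mu=0$. So put $\sigma=1/\mu$, $b_k=\sigma\pi_k$, $b_0=b_{N+1}=0$, and $a_k=\sigma w_k+b_{k+1}-b_k$. Collecting terms and maximizing first over $u_k$, which gives $u_k=a_ks_k$, yields
\[
2\sigma V=R^2+\sum_{k=0}^N\sup_{u_k,s_k}\Big\{2a_ku_k-\frac{u_k^2}{s_k}-\frac{\sigma w_k+2b_{k+1}}{L}s_k\Big\}=R^2+G^2\sum_{k=0}^Nd_k^+.
\]
The triple $(\sigma,a,b)$ meets every constraint of~\eqref{eq.D} except possibly $a\ge0$. To restore this, put $b'_{N+1}=0$ and for $k=N,\dots,0$ define
\[
b'_k=\min\{b_k,\sigma w_k+b'_{k+1}\},\qquad a'_k=\sigma w_k+b'_{k+1}-b'_k.
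\]
Then $(\sigma,a',b')$ is feasible. Let $d'_k$ be the corresponding numbers in~\eqref{eq.D}. If $a'_k\le1/L$, then $(a'_k)^2\le a'_k/L\le(\sigma w_k+b'_{k+1})/L$, so $d'_k\le0$. If $a'_k>1/L$, then $b'_k=b_k$, so $a_k-a'_k=b_{k+1}-b'_{k+1}\ge0$ and
\[
d_k-d'_k=(a_k-a'_k)(a_k+a'_k-2/L)\ge0.
\]
In both cases $(d'_k)^+\le d_k^+$. Thus $(\sigma,a',b')$ has value at most $V$.
\qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm.smooth}.}
Suppose~\eqref{eq.rec} produces real nonnegative numbers. In Lemma~\ref{lem.upper} we then have $t_k=w_k/L$ and
\[
L^2d_k=\alpha_k^2-w_k-2\beta_{k+1}=(\alpha_k-1)^2-(1+2\beta_k-w_k)=0.
\]
So~\eqref{eq.key} and~\eqref{eq.descent} give~\eqref{eq.smooth}, and $w$ is attainable.

Conversely, suppose $w$ is attainable. The case $w=0$ is clear, so take any $N$ such that $w_0,\dots,w_N$ are not all zero. By Theorem~\ref{thm.main}, $V\le LR^2/2$. As $G=\infty$, problem~\eqref{eq.D} has a feasible point with $\sigma\ge1/L$ and all $d_k\le0$. Put $\alpha'=a/\sigma$ and $\beta'=b/\sigma$. Then
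\[
\beta'_{k+1}=\alpha'_k+\beta'_k-w_k,\qquad(\alpha'_k)^2\le\frac{w_k+2\beta'_{k+1}}{\sigma L}\le w_k+2\beta'_{k+1},
\]
and therefore $(\alpha'_k-1)^2\le1+2\beta'_k-w_k$. If $\beta_k\ge\beta'_k$, it follows that $\alpha_k$ is real, $\alpha_k\ge\alpha'_k$, and $\beta_{k+1}\ge\beta'_{k+1}\ge0$. Since $\beta_0=\beta'_0=0$ and $N$ is arbitrarily large, the recursion never fails.

For (a), let $w_0=0$ and $w_k=\omega$ for $k\ge1$, so that $\alpha_0=\beta_1=2$. The number $\bar\omega=(1+\sqrt{17})/2$ satisfies $\bar\omega=1+\sqrt{5-\bar\omega}$. Hence $\omega=\bar\omega$ gives $\alpha_k=\bar\omega$ and $\beta_k=2$ for all $k\ge1$, and the bound follows from~\eqref{eq.smooth}. If $\omega>\bar\omega$, induction shows that $\beta_k\le2$, $\alpha_k\le\bar\omega$, and $\beta_{k+1}\le\beta_k-(\omega-\bar\omega)$ for $k\ge1$, as long as the recursion is defined. It must therefore fail.

For (b), let $w_k=(2k+5+\sqrt5)/8$. The stated $\alpha_k,\beta_k$ satisfy $\alpha_k\ge1$ and
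\[
\beta_{k+1}-\beta_k=\frac{2k+1+\sqrt5}8=\alpha_k-w_k,\qquad(\alpha_k-1)^2=\frac{(2k-1+\sqrt5)^2}{16}=1+2\beta_k-w_k.
\]
So they solve~\eqref{eq.rec}, and the bound follows from~\eqref{eq.smooth}. To see that it is sharp, suppose $w_k=\omega k$ is attainable. Then~\eqref{eq.rec} gives
\[
\beta_{k+1}-\beta_k\le2+\sqrt{2\beta_k}-\omega k.
\]
By induction $0\le\beta_k\le2k^2$, so $\ell=\limsup_k\beta_k/k^2$ is finite and nonnegative. Summing the last display and dividing by $k^2$ yields $2\ell\le\sqrt{2\ell}-\omega$. Thus $\omega\le\sqrt{2\ell}-2\ell\le1/4$, which means that the constant $1/(2\omega)$ is at least $2$.
\qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm.last}.}
Since $a_k\ge2/L$ for $k<N$, we have $u_0>\dots>u_N>0$. The sum $\sum_ka_ku_k$ is continuous in $u_0$, tends to $0$ with $u_0$, and is at least $u_0^2/G^2$. So it equals $R^2$ for some $u_0$.

Put $s_k=u_k/a_k$. Then $(u,s)$ is feasible for~\eqref{eq.P}, with value $u_N-s_N/(2L)$. Put $\sigma=A_N$, $b_k=A_{k-1}$ for $k\le N$, and $b_{N+1}=0$. Then $(\sigma,a,b)$ is feasible for~\eqref{eq.D}, with $d_k=a_k^2-2A_k/L$ for $k<N$ and $d_N=a_N^2-A_N/L$. The choice of $a_k$ ensures that $d_k\ge0$, and that $d_k>0$ only if $s_k=G^2$. Summation by parts now gives
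\begin{align*}
R^2+G^2\sum_{k=0}^Nd_k^+=R^2+\sum_{k=0}^Nd_ks_k
&=2\sum_{k=0}^Na_ku_k-2\sum_{k=0}^{N-1}A_k(u_k-u_{k+1})-\frac{A_Ns_N}{L}\\
&=2A_N\Big(u_N-\frac{s_N}{2L}\Big).
\end{align*}
The two objective values agree, so~\eqref{eq.last} follows from Theorem~\ref{thm.main}.

The limit~\eqref{eq.limit} comes from a continuous version of this pair of solutions. For $\kappa>0$ put $t_*=(\sqrt2-1)\kappa/\rho$ and define continuous positive functions on $[0,1]$ by
\[
a(t)=U(t)=\sqrt2\,\kappa-\rho t\quad(t\le t_*),\qquad
a(t)=\kappa+\rho(t-t_*),\ \ U(t)=\frac{\kappa^2}{a(t)}\quad(t\ge t_*).
\]
Let $S=U/a$ and $A(t)=\int_0^ta$. On both pieces $0<S\le1$ and $U'=-\rho S$. On the first piece $S=1$ and $a^2-2\rho A=2(a^2-\kappa^2)\ge0$. On the second piece $a^2-2\rho A=0$.

We can choose $\kappa$ so that $\int_0^1aU=1$ and $U(1)=\Phi(\rho)$. If $\rho\le\rho_0$, take $\sqrt2\,\kappa=\sqrt{1-\rho^2/12}+\rho/2$. The condition $\rho\le\rho_0$ is then equivalent to $t_*\ge1$, and both identities are immediate. If $\rho\ge\rho_0$, take $\kappa=\rho/\tau$. The increasing function $\tau^3/(\tau+c)$ equals $\rho_0^2$ at $\tau=\sqrt2-1$, so $t_*=(\sqrt2-1)/\tau\le1$. Then $a(1)=\kappa(\tau+3c)$, which gives $U(1)=\Phi(\rho)$, and
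\[
\int_0^1aU=\frac{(2\sqrt2-1)\kappa^3}{3\rho}+\kappa^2(1-t_*)=\frac{\rho^2(\tau+c)}{\tau^3}=1.
\]

Let $m=N+1$. For the lower estimate, use in~\eqref{eq.P} the point
\[
u_k=\theta\,\frac{GR}{\sqrt m}\,U(k/m),\qquad s_k=\theta\,G^2m\int_{k/m}^{(k+1)/m}S.
\]
It satisfies $u_k-u_{k+1}=s_k/L$ and $\sum_ku_k^2/s_k=\theta R^2(1+o(1))$, so it is feasible for some $\theta=1-o(1)$ with $\theta\le1$. Its value is at least $u_N-s_N/L=\theta U(1)GR/\sqrt m$.

For the upper estimate, use in~\eqref{eq.D} the numbers $a_k=\frac{R}{G\sqrt m}a(k/m)$, with $\sigma$ and $b$ formed from their partial sums as before. Then $\sigma=\frac{R\sqrt m}{G}(A(1)+o(1))$ and $G^2d_N=\Oh(R^2/m)$. Uniformly in $k<N$,
\[
G^2d_k=\frac{R^2}{m}\big((a^2-2\rho A)(k/m)+o(1)\big).
\]
The value of this point, divided by $GR/\sqrt m$, therefore tends to $\big(1+\int_0^1(a^2-2\rho A)\big)/(2A(1))$. This limit equals $U(1)$, because
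\[
\int_0^1(a^2-2\rho A)=\int_0^1(a^2-2\rho A)S=\int_0^1aU+2\int_0^1AU'=2A(1)U(1)-1.
\]
The two estimates together prove~\eqref{eq.limit}.
\qed

\section{Proof of Lemma~\ref{lem.upper}}

Write $f_i^{\pm}=f(x_i)\pm\|g_i\|^2/(2L)$, and set $f^-_{-1}=0$ and $\LHS_{-1}=0$. For $i\ge1$, step 6 of Algorithm~\ref{algo} gives
\[
(a_i+b_i)x_i=a_iv_i+b_i(x_{i-1}-g_{i-1}/L).
\]
Take the inner product with $g_i$ and subtract $(a_i+b_i)\varphi(g_i)$ from both sides. Apply~\eqref{eq.equal} on the left, and~\eqref{eq.fenchel} with $(x,g,z)=(x_{i-1},g_{i-1},g_i)$ on the right. The result is
\begin{equation}\label{eq.step}
(a_i+b_i)f_i^+\le a_i\big(\ip{g_i}{v_i}-\varphi(g_i)\big)+b_if^-_{i-1}.
\end{equation}
This also holds for $i=0$, since $b_0=0$ and $v_0=x_0$.

The definition of $d_i$, the identity $t_i+b_{i+1}=a_i+b_i$, and~\eqref{eq.step} yield
\begin{align*}
\LHS_i-\LHS_{i-1}&=(a_i+b_i)f_i^+-b_if^-_{i-1}-\frac{a_i^2}2\|g_i\|^2\\
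&\le a_i\ip{g_i}{v_i}-\frac{a_i^2}2\|g_i\|^2-a_i\varphi(g_i)\\
&=\frac{\|v_i\|^2-\|v_{i+1}\|^2}2-a_i\varphi(g_i).
\end{align*}
Sum over $i=0,\dots,k$. Since $v_{k+1}=x_0-A_kz_k$ and $\varphi$ is convex,
\[
\LHS_k\le A_k\ip{z_k}{x_0}-\frac{A_k^2}2\|z_k\|^2-A_k\varphi(z_k).
\]
Dividing by $A_k$ and substituting the definition of $\varphi$ gives~\eqref{eq.lemma}.
\qed

\section{Proof of Lemma~\ref{lem.lower}}

Translate so that $x_0=0$, and let $\gamma=\max_k\sqrt{s_k}\le G$. Given orthonormal vectors $q_0,\dots,q_N\in\R^n$, define
\[
\ell_j(x)=u_j+\sqrt{s_j}\ip{q_j}{x},\qquad h_k(x)=\max\big\{0,\ \gamma(\|x\|-R),\ \ell_0(x),\dots,\ell_k(x)\big\}.
\]
Let $f_k$ be the convex function with conjugate $h_k^*+\frac1{2L}\|\cdot\|^2$. That is, $f_k=h_k$ if $L=\infty$, and otherwise $f_k$ is the Moreau envelope
\begin{equation}\label{eq.envelope}
f_k(y)=\min_p\Big\{h_k(p)+\frac L2\|p-y\|^2\Big\}.
\end{equation}
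The function $f_k$ involves only $q_0,\dots,q_k$. Put $f=f_N$. Since $h_N$ is convex and $\gamma$-Lipschitz, $f\in\F_{L,G}$. Also $0\le f\le h_N$, and $h_N$ vanishes at the point $-\sum_ju_jq_j/\sqrt{s_j}$, whose norm is at most $R$. So $f$ is an instance with $\bar f=0$.

Choose $r>0$ with $\gamma(r/2-R-\gamma/L)>u_0$, and put $\delta=\min\{1/2,\eta/(\gamma r)\}$. Call a point $y$ \emph{$k$-blind} if $|\ip{q_j}{y}|\le\delta\|y\|$ for all $j\ge k$. The main step is to show that every $k$-blind point satisfies
\begin{equation}\label{eq.blind}
f(y)=f_k(y),\qquad\partial f(y)=\partial f_k(y),\qquad f(y)\ge u_k-\frac{s_k}{2L}-\eta.
\end{equation}

Let $p$ be the minimizer in~\eqref{eq.envelope}, or $p=y$ if $L=\infty$. Then $p=y-g/L$ for some $g\in\partial h_k(p)$, and $\|g\|\le\gamma$. The vector $g$ is a convex combination of gradients of active pieces of $h_k$, and the norm piece can be active only at $p\ne0$. Thus $g=\lambda p+\sum_{j\le k}\lambda_j\sqrt{s_j}q_j$ with $\lambda\ge0$ and $\lambda_j\in[0,1]$, and
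\[
\Big(1+\frac\lambda L\Big)p=y-\frac1L\sum_{j\le k}\lambda_j\sqrt{s_j}\,q_j.
\]
Since $y$ is $k$-blind and $u$ is nonincreasing, it follows that
\begin{equation}\label{eq.pieces}
\ell_k(p)\ge u_k-\frac{s_k}L-\gamma\delta\|y\|,\qquad\ell_j(p)\le u_{k+1}+\gamma\delta\|y\|\quad(j>k).
\end{equation}

First suppose $\|y\|\le r$, so that $\gamma\delta\|y\|\le\eta$. Then~\eqref{eq.pieces} and the hypothesis on $\eta$ give $\ell_j(p)<\ell_k(p)\le h_k(p)$ for $j>k$. Moreover $h_k\ge\ell_k$ implies
\[
f_k(y)\ge\ell_k(y)-\frac{s_k}{2L}\ge u_k-\frac{s_k}{2L}-\eta.
\]
Next suppose $\|y\|>r$. Then
\[
h_k(p)\ge\gamma\big(\|y\|-\gamma/L-R\big)>u_0+\frac\gamma2\|y\|.
\]
By~\eqref{eq.pieces}, again $\ell_j(p)<h_k(p)$ for $j>k$. Moreover $f_k(y)\ge h_k(p)>u_0\ge u_k$.

In both cases $h_N=h_k$ near $p$, and $f_k(y)$ obeys the lower bound in~\eqref{eq.blind}. If $L=\infty$, this proves~\eqref{eq.blind}. If $L<\infty$, it shows that $f(y)\le f_k(y)$. The differentiable function $f-f_k$ is nonnegative, so it vanishes at $y$ together with its gradient. This proves~\eqref{eq.blind} in that case too.

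Now consider the \emph{auxiliary run} of a given method, in which the query $y_k$ is answered with the value and the least-norm subgradient of $f_k$. In this run $x_k$ and $y_k$ depend only on $q_0,\dots,q_{k-1}$ and the seed. Let $E$ be the event that $x_k$ and $y_k$ are $k$-blind for all $k\le N$. On $E$, \eqref{eq.blind} and induction show that the auxiliary run coincides with the run on $f$ and that~\eqref{eq.lower} holds.

For a deterministic method, choose the vectors one at a time. Take $q_k$ to be a unit vector orthogonal to $x_0,\dots,x_k$, to $y_0,\dots,y_k$, and to $q_0,\dots,q_{k-1}$. These are at most $3N+2$ vectors, so the choice is possible when $n\ge3N+3$, and then $E$ holds.

For a randomized method, draw the orthonormal family uniformly at random, independently of the seed. Condition on the seed and on $q_0,\dots,q_{k-1}$. Each $q_j$ with $j\ge k$ is then uniform on the unit sphere of a subspace of dimension $n-k$. So for $y\in\{x_k,y_k\}$ the conditional mean of $\ip{q_j}{y}^2$ is at most $\|y\|^2/(n-N)$. By Markov's inequality and a union bound, $E$ fails with probability at most $C/(n-N)$, where $C=2(N+1)^2/\delta^2$. Averaging over the family shows that the same bound holds for some fixed $q_0,\dots,q_N$.
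\qed

\section{Potential extensions}

Two related questions are not settled here.

\subsection{Proximal methods}

The conjugate bound of~\cite{Pena17} survives the addition of a convex term with a computable proximal map~\cite{GutmP19}. Lemma~\ref{lem.upper} does not transfer as directly, because its proof uses the unconstrained gradient step through~\eqref{eq.fenchel}. It would be useful to have a composite version of the pair~\eqref{eq.P}--\eqref{eq.D} that remains exact for all weights.

\subsection{Simultaneous guarantees}

Let $H$ be the closure of the set of vectors that lie componentwise below $u-s/(2L)$ for some feasible point of~\eqref{eq.P}. In high dimension, Lemma~\ref{lem.lower} shows that each vector in $H$ can be forced as a lower bound on all errors at once, up to an arbitrarily small loss. A vector $\epsilon\notin H$ is separated from the convex set $H$ by nonnegative weights. Theorem~\ref{thm.main}(a) then supplies one method that, on every instance, has $f(x_k)-\bar f<\epsilon_k$ for \emph{some} $k$. A different problem is to describe exactly the vectors $\epsilon$ for which one method guarantees $f(x_k)-\bar f\le\epsilon_k$ for \emph{every} $k$. The worst instance may then change with $k$, and Theorem~\ref{thm.main}(b) gives only necessary conditions.

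\end{document}
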